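# Top Two Algorithms without Distinct Means: Which Ones Remain Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Top Two algorithms identify the best arm of a bandit by repeatedly sampling one of two candidates, a leader and a challenger. Absent forced exploration, their optimality proofs assume that *all* arm means are distinct, and Jourdan et al. (2022) left the case of tied suboptimal arms open. We show that the answer depends on the algorithm. For Gaussian rewards, Top Two Thompson Sampling (TTTS), T3C and EB-TCI remain optimal whenever the best arm is unique. We prove this through a bound that holds at every confidence level, has the exact leading constant, and involves no gap between suboptimal arms. In contrast, a tie for second place gives Top Two Expected Improvement and EB-TC *infinite* expected sample complexity under every valid stopping rule. The transition is sharp: with an empirical leader, a challenger penalty $\kappa\log N$ suffices on all instances if and only if $\kappa\ge1$. We also remove the distinct-means assumption for nonparametric bounded rewards.

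## 1 Introduction

**Background and motivation.** In fixed-confidence best-arm identification, a learner samples $K$ arms sequentially and must name the one with the highest mean, erring with probability at most $\delta$. The best achievable expected sample size grows as $T^*\log(1/\delta)$, where $T^*$ is the value of an allocation problem (Garivier and Kaufmann, 2016). Top Two algorithms (Russo, 2020) avoid solving this problem. They sample a leader with probability $\beta$ and a challenger otherwise. The best constant compatible with this split is denoted $T_\beta$, and an algorithm attaining it is called $\beta$-optimal.

Both constants are finite as soon as the best arm is unique. The known proofs require more: no two arms may share a mean. This excludes, for instance, a trial with one effective treatment and two ineffective ones. The assumption matters because a leader and a challenger with different means eventually separate, which frees the algorithm to look elsewhere. A tied pair can absorb the samples for a very long time.

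**An illustrative example.** The following calculation is heuristic. Take unit-variance Gaussian arms with means $(\Delta,0,0)$, and suppose that arm 1 first returns $-M$. This outcome has density of order $e^{-(M+\Delta)^2/2}$. The algorithm then compares arms 2 and 3, whose standardized difference is at most of order $\sqrt{\log\log t}$.

Posterior sampling returns to arm 1 after about $e^{M^2/2}$ rounds. This is integrable against the density, but only thanks to the factor $e^{-M\Delta}$. Expected improvement waits about $e^{M^2}$ rounds, which is not integrable. Algorithms with the same guarantee for distinct means may therefore behave very differently at a tie.

**Previous work.** For Gaussian arms with distinct means, Qin et al. (2017) proved $\beta$-optimality of Top Two Expected Improvement (TTEI), and Shang et al. (2020) proved it for TTTS and T3C. Jourdan et al. (2022) treated six leader–challenger pairs, including for bounded rewards, under the same assumption. They observed that EB-TC performs poorly with ties while the other pairs perform well, and posed guarantees for tied instances as an open problem. You et al. (2023) introduced information-directed selection (IDS), which replaces $\beta$ by an adaptive probability in order to attain $T^*$.

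The closest result allowing ties is that of Jourdan and Degenne (2023). They give a finite-confidence bound for a UCB leader on all Gaussian instances with a unique best arm. That bound does not recover $T_\beta$, and their $\beta$-optimality theorem again needs distinct means. The difficulty can also be bypassed by forcing exploration (Bandyopadhyay et al., 2024) or by seeking only an approximately best arm (Jourdan, Degenne and Kaufmann, 2023).

**Contributions.** Theorem 1 removes the assumption for a family of Gaussian algorithms that includes TTTS, T3C and EB-TCI, with either fixed $\beta$ or IDS. To our knowledge, it is also the first finite-confidence bound for TTTS and T3C with explicit dependence on the instance. Theorem 2 shows that the assumption cannot be removed for TTEI and EB-TC, and locates the boundary between the two behaviors. Theorem 3 removes it for bounded rewards, for all the pairs of Jourdan et al. (2022) other than EB-TC.

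**Organization of the paper.** §2 defines the model and algorithms. §3 states the results with proof sketches, and §4 lists open problems. Full proofs are in the appendices.

## 2 The model and notation

**Notation.** We write $x_+=\max(x,0)$, and $\phi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change between lines.

**The model.** There are $K\ge2$ arms with independent i.i.d. reward sequences. Until §3.2, arm $i$ has law $\mathcal N(\mu_i,1)$. Arm 1 is the unique best arm. Put
$$\Delta_i=\mu_1-\mu_i\ \ (i\ge2),\qquad \Delta_1=\Delta=\min_{i\ge2}\Delta_i,\qquad H=\sum_{i=1}^K\max(1,\Delta_i^{-2}).$$

Each arm is first sampled once. *Round* $t\ge K$ is the step taken after $t$ samples. At that point arm $i$ has count $N_i(t)$ and empirical mean $\hat\mu_i(t)$; we often omit $t$. The mean of its first $k$ rewards is $\bar X_{i,k}$. Define
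$$Z_t(i,j)=\frac{\hat\mu_i-\hat\mu_j}{\sqrt{1/N_i+1/N_j}},\qquad W_t(i,j)=\tfrac12\big(Z_t(i,j)_+\big)^2,\qquad \Pi_t=\bigotimes_i\mathcal N(\hat\mu_i,1/N_i).$$

**Algorithm 1 (Top Two sampling).** Round $t$ consists of three steps. Ties in an optimization go to the smallest label.

1. The *leader* $B_t$ maximizes a score $s_i$, which is one of the following.
   - EB: $s_i=\hat\mu_i$.
   - TS: $s_i=\theta_i$, where $\theta\sim\Pi_t$.
   - UCB: $s_i=\hat\mu_i+\sqrt{\rho\log t/N_i}$, where $\rho\ge2$.
2. The *challenger* $J_t\ne B_t$ is chosen by one of two rules.
   - TC$_\kappa$: minimize $W_t(B_t,j)+\kappa\log N_j$, where $\kappa\ge0$.
   - RS: maximize $\theta'_j$, where $\theta'\sim\Pi_t$ is conditioned on $\arg\max\theta'\ne B_t$.
3. The leader is sampled with probability $\beta\in(0,1)$ (*fixed selection*) or $N_{J_t}/(N_{B_t}+N_{J_t})$ (*IDS*). Otherwise the challenger is sampled.

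The rules TC$_0$ and TC$_1$ are known as TC and TCI. TTTS is TS-RS, and T3C is TS-TC.

TTEI uses fixed selection with different candidates. Let $f(x)=x\Phi(x)+\phi(x)$. Its leader maximizes $N_i^{-1/2}f\big(\sqrt{N_i}(\hat\mu_i-\max_j\hat\mu_j)\big)$, and its challenger maximizes
$$v_t(j)=\sqrt{1/N_{B_t}+1/N_j}\;f(-Z_t(B_t,j)).$$

**Stopping.** A stopping and recommendation rule is *$\delta$-correct* if, on every instance with a unique best arm, it stops with a wrong answer with probability at most $\delta$. Let $\ell=\log(1/\delta)$. Our upper bounds concern the usual rule
$$\tau_\delta=\inf\Big\{t\ge K:\ \max_i\min_{j\ne i}W_t(i,j)>\gamma(t,\delta)\Big\},$$
which recommends the maximizing $i$. We allow any threshold satisfying
$$0\le\gamma(t,\delta)\le\ell+A\log\big(t(1+\ell)\big)\tag{1}$$
for a constant $A$. For example, $\gamma(t,\delta)=\log(Kt^3/\delta)$ satisfies (1) with $A=4$. It is $\delta$-correct by a union bound over the wrong arm and the two sample counts.

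**Characteristic times.** With $w$ ranging over probability vectors,
$$T_\beta^{-1}=\max_{w:\,w_1=\beta}\ \min_{j\ge2}\frac{\Delta_j^2}{2(1/w_1+1/w_j)},\qquad T^*=\min_\beta T_\beta.$$
Choosing $w_j\propto\Delta_j^{-2}$ for $j\ge2$ gives $T_\beta\le2H/(\beta(1-\beta))$, and hence $T^*\le8H$.

## 3 Main results

### 3.1 Gaussian rewards

**Theorem 1 (Optimality without distinct means).** *Let*
$$L=\log\big(H(1+\ell)\big),\qquad R=H\big(\sqrt{\ell L}+L\big).$$
*There is a constant $C$, depending only on the algorithm parameters $\beta,\kappa,\rho,A$, such that the following hold for every $K$, every instance with a unique best arm, and every $\delta\in(0,1)$.*

*(I) Under fixed selection, if the leader is TS or UCB, or the challenger is RS, then*
$$\mathbb E\tau_\delta\le T_\beta\log(1/\delta)+CR.$$

*(II) Under fixed selection, EB-TC$_\kappa$ with $\kappa\ge1$ satisfies*
$$\mathbb E\tau_\delta\le T_\beta\log(1/\delta)+C(R+H^2).$$

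*(III) Under IDS, every leader–challenger pair in (I) or (II) satisfies*
$$\mathbb E\tau_\delta\le T^*\log(1/\delta)+CK(R+H^2).$$

**Discussion.** Since $R=o(\ell)$ as $\delta\to0$, parts (I) and (II) give $\beta$-optimality. Part (III) matches the lower bound of Garivier and Kaufmann (2016). Part (I) also shows that TTTS and T3C use $O\big(H\log(H/\delta)\big)$ samples in expectation at every confidence level. The bounds do not deteriorate as two suboptimal means approach each other.

**Proof sketch.** Earlier optimality proofs first show that every arm is explored enough, and this is where distinct means enter. We do not need that step. As in Jourdan and Degenne (2023), we count rounds with a wrong leader. In such a round, either a candidate has few samples or arm 1 is underestimated. We control underestimation by arguments of Agrawal and Goyal (2017) and Honda and Takemura (2015).

A deterministic lemma then supplies the exact constant. It measures the evidence against each arm by the time the optimal allocation would need to collect it. It shows that the smallest of these times lags real time by only an additive error. Full details are in Appendix B. $\square$

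**Theorem 2 (Infinite sample complexity at a tie).** *Suppose that two arms share a mean $\mu_0$ and that exactly $r\ge1$ arms have a larger mean. Sample by EB-TC$_\kappa$ under either selection rule, or by TTEI, for which we set $\kappa=1/2$. For every $\delta<1/2$ and every $\delta$-correct stopping and recommendation rule, the stopping time $\tau$ satisfies*
$$\mathbb P(\tau>n)\ge n^{-\kappa r-o(1)}\qquad(n\to\infty).$$
*In particular, $\mathbb E\tau=\infty$ if $\kappa r<1$.*

**Discussion.** Under EB-TC, any tie makes every positive moment of $\tau$ infinite. Under TTEI, a tie for second place makes the mean infinite. Combined with Theorem 1, this shows that for $K\ge3$, EB-TC$_\kappa$ is $\beta$-optimal on all instances *if and only if* $\kappa\ge1$. The standard choice $\kappa=1$ lies on the boundary: at a tie for second place, $\tau_\delta$ has a finite mean but no higher moment.

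**Remark 1 (Near ties).** Each probability $\mathbb P_\mu(\tau>n)$ is continuous in $\mu$. By Fatou's lemma, $\mathbb E_\mu\tau\to\infty$ as $\mu$ approaches an instance with $\kappa r<1$. Thus TTEI and EB-TC admit no bound like those in Theorem 1, even on instances with distinct means.

**Proof sketch.** By the law of the iterated logarithm, the cost $W_t$ between tied arms is $o(\log t)$. The logarithmic term in the challenger's index therefore decides when a neglected arm is revisited. Kalvit and Zeevi (2021) use this comparison of scales to determine how UCB samples tied arms. Here it shows that first rewards about $\sqrt{2\kappa\log n}$ below $\mu_0$ hide the better arms for $n$ rounds. The data then resemble a tie for first place, on which a correct rule rarely stops. Full details are in Appendix C. $\square$

### 3.2 Beyond Gaussian rewards

We turn to the bounded model of Jourdan et al. (2022). Arm $i$ has an arbitrary law $F_i$ on $[0,1]$ that is not a point mass. Let $\mathcal K^+(F,x)$ be the infimum of $\mathrm{KL}(F,G)$ over laws $G$ on $[0,1]$ with mean at least $x$. Define $\mathcal K^-$ likewise, with mean at most $x$. With $\hat F_i$ the empirical law, set
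$$W_t(i,j)=\inf_x\big[N_i\mathcal K^-(\hat F_i,x)+N_j\mathcal K^+(\hat F_j,x)\big],$$
$$\Gamma_j(y)=\inf_x\big[\beta\mathcal K^-(F_1,x)+y\mathcal K^+(F_j,x)\big],\qquad T_\beta^{-1}=\max_{w:\,w_1=\beta}\min_{j\ge2}\Gamma_j(w_j).$$
Here $\Pi_t$ is the *Dirichlet sampler*. Independently for each arm, it appends 0 and 1 to the observed rewards and averages the list with weights drawn uniformly from the simplex.

**Theorem 3 (Bounded rewards).** *Use fixed selection and a threshold satisfying (1). If the best arm is unique, then each of TS-TC, TS-TCI, TS-RS, EB-TCI and EB-RS satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E\tau_\delta}{\log(1/\delta)}\le T_\beta.$$

**Proof sketch.** After a random time with finite mean, wrong leaders occupy an arbitrarily small fraction of the rounds. In the other rounds, an arm noticeably above its optimal share is not chosen as challenger. Since the shares sum to one, they all converge. Full details are in Appendix D. $\square$

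## 4 Concluding remarks and open problems

Whether a Top Two algorithm tolerates ties depends on how quickly it revisits an underestimated best arm. Several questions remain. We have not optimized the remainders in Theorem 1(II)–(III). Theorem 3 is asymptotic and covers only fixed selection. Theorem 2 relies on unbounded rewards, so the critical penalty in other reward families, including general exponential families, is still to be determined.

---

**Addendum.** Appendix A states auxiliary facts. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves the facts that are not quoted from the literature.

## A Auxiliary results

For $x=(x_2,\dots,x_K)\ge0$, we use notation that depends on the selection rule.

- Under fixed selection, $\|x\|=\frac{\beta}{1-\beta}\sum_jx_j$, $T=T_\beta$ and $\Lambda=1$.
- Under IDS, $\|x\|=(\sum_jx_j^2)^{1/2}$, $T=T^*$ and $\Lambda=K$.

In both cases,
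$$x_j\le C\|x\|,\qquad\|x\|\le C\sum_jx_j,\qquad\sum_jx_j\le C\sqrt\Lambda\,\|x\|.\tag{2}$$
The subscript $-1$ removes the first coordinate of a vector.

**Fact 1 (Optimal weights; Garivier and Kaufmann, 2016; Russo, 2020).** In the Gaussian model there is a positive probability vector $w$ with $w_1=\|w_{-1}\|$ and $T\Delta_j^2/2=1/w_1+1/w_j$ for all $j\ge2$.

The next fact adapts the odds argument of Agrawal and Goyal (2017). It holds for both samplers.

**Fact 2 (Low draws).** Fix $x<\mu_1$. Let $p_k$ be the probability that the draw of arm 1 exceeds $x$, given its first $k$ rewards, and put $q_k=(1-p_k)/p_k$. Suppose that arm 1 is sampled with probability at least $b_k$ whenever it is a candidate with count $k$. Let $S$ count one of the following:

- the rounds in which the TS draw has $\max_i\theta_i\le x$;
- the rounds in which $B_t\ne1$ and the RS draw has $\max_i\theta'_i\le x$.

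Then $\mathbb ES\le\sum_{k\ge1}\mathbb Eq_k/b_k$.

We may take $b_k=\min(\beta,1-\beta)$ under fixed selection and $b_k=1/(k+1)$ under IDS.

**Fact 3 (Gaussian sums).** In the Gaussian model, let $0<\varepsilon\le1/2$, $x=\mu_1-\varepsilon$ and
$$Y_k(\varepsilon)=\exp\big(k(x-\bar X_{1,k})^2/2\big)\,\mathbf 1\{\bar X_{1,k}\le x\}.$$
Then, for an absolute constant $C$,
$$\sum_k\mathbb E[q_k+Y_k(\varepsilon)]\le C\varepsilon^{-2}\log(1/\varepsilon),\qquad\sum_kk\,\mathbb E[q_k+Y_k(\varepsilon)]\le C\varepsilon^{-4}.$$

The last two facts concern bounded rewards. Each has a mirror image for $\mathcal K^-$ and lower tails.

**Fact 4 (Properties of $\mathcal K^+$).** Let $F$ be a law on $[0,1]$ and let $x\in(0,1)$.

(i) (Honda and Takemura, 2010.) We have
$$\mathcal K^+(F,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_F\log\big(1-\lambda(X-x)\big)\le\log\frac1{1-x}.$$
This function is convex in $x$ and weakly continuous in $F$.

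(ii) (Garivier et al., 2022.) For $0<y<x$, the difference $\mathcal K^+(F,x)-\mathcal K^+(F,y)$ is at most $(x-y)/(1-x)$. It is at least $2(x-y)^2$ if $F$ has mean at most $y$.

(iii) (Garivier et al., 2022.) If $F$ has mean $x$ and $\hat F$ is the empirical law of $k$ samples from $F$, then $\mathbb P(\mathcal K^+(\hat F,x)\ge s)\le e(2k+1)e^{-ks}$ for all $s\ge0$.

**Fact 5 (Dirichlet tails).** Let $\theta$ be the Dirichlet draw from $k$ observations with empirical law $\hat F$. Let $\tilde F$ be the empirical law after appending 0 and 1, and let $x\in(0,1)$.

(i) $\mathbb P(\theta\ge x)\le\exp\big(-(k+2)\mathcal K^+(\tilde F,x)\big)$.

(ii) For every positive integer $m$ with $x+1/m<1$, there is $c=c(x,m)>0$ such that
$$\mathbb P(\theta>x)\ge c\,k^{-2m-1}\exp\big(-k\mathcal K^+(\hat F,x+1/m)\big).$$

Bounds of this kind appear in Riou and Honda (2020) and Jourdan et al. (2022).

## B Proof of Theorem 1

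Constants in this appendix depend only on $\beta,\kappa,\rho,A$. We let sampling continue after $\tau_\delta$. Fix $n\ge\max(K,3)$ and use the following notation.

- $h=\sqrt{\log n}$ and $\varepsilon_i=\min(\Delta_i,1)/2$.
- $z_t(i,j)$ is $Z_t(i,j)$ with true means in place of empirical means.
- $D$ is the number of rounds $t<n$ with $B_t\ne1$.
- $I_t$ is the candidate with the smaller count. It is sampled with conditional probability at least $b$, where $b=\min(\beta,1-\beta)$ under fixed selection and $b=1/2$ under IDS.

### B.1 A high-probability event

We establish three properties for all $K\le t\le n$. Each fails with probability at most $Cn^{-2}$.

**Estimates.** Gaussian tail bounds, with a union bound over arms, counts and TS draws, give
$$|\hat\mu_i-\mu_i|\le\frac{3h}{\sqrt{N_i}},\qquad|s_i-\mu_i|\le\frac{Ch}{\sqrt{N_i}},\qquad|Z_t(i,j)-z_t(i,j)|\le5h.\tag{3}$$

**Challengers.** Put $m_t=\min_{j\ne B_t}Z_t(B_t,j)_+$. We claim that
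$$Z_t(B_t,J_t)\le m_t+Ch,\qquad\text{and under RS,}\quad\theta'_{J_t}\le\hat\mu_{J_t}+\frac{m_t+Ch}{\sqrt{N_{J_t}}}.\tag{4}$$
For TC$_\kappa$, this follows from $W_t(B_t,J_t)\le m_t^2/2+\kappa h^2$.

For RS, the conditioning event has probability at least $\Phi(-m_t)\ge\phi(m_t+1)$. Let $y=m_t+1+3h$. Before conditioning, an arm $j$ with $Z_t(B_t,j)>y$ beats $B_t$ with probability at most $e^{-y^2/2}$. The same bound applies to the event $\theta'_j>\hat\mu_j+y/\sqrt{N_j}$. So (4) fails in a given round with probability at most
$$2Ke^{-y^2/2}/\phi(m_t+1)\le CKn^{-9/2}.$$

**Selection.** We claim that
$$\big|N_1(t)-\|N_{-1}(t)\|\big|\le d:=C\sqrt\Lambda\,(K+D+h\sqrt n).\tag{5}$$
Under fixed selection, $N_1-\|N_{-1}\|$ starts at size at most $CK$ and has bounded increments. These are centered in rounds with $B_t=1$. Azuma's inequality for the sum over those rounds gives (5).

Under IDS, consider $N_1^2-\|N_{-1}\|^2$, the quantity that this rule is designed to balance (You et al., 2023). Up to time $t$, its increments have size at most $2t+1$. In a round with leader 1 and challenger $j$, its drift is $(N_j-N_1)/(N_1+N_j)\in[-1,1]$. Azuma's inequality and a union bound over $t$ give
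$$\big|N_1^2-\|N_{-1}\|^2\big|\le Ct(D+h\sqrt n).$$
Dividing by $N_1+\|N_{-1}\|\ge t/\sqrt K$ proves (5).

### B.2 Rounds with a wrong leader

**Lemma 1.** There is a random variable $S$, not depending on $n$, and an event $\mathcal E_n$ of probability at least $1-Cn^{-2}$, on which (3)–(5) hold and
$$D\le CHh^2+S.$$
Moreover, $\mathbb ES\le CH\log H$ in case (I), and $\mathbb ES\le CH^2$ in cases (II) and (III).

**Proof.** Assume (3) and (4), and consider a round with $B=B_t\ne1$. Write $J=J_t$, $I=I_t$ and $\sigma=h/\sqrt{N_I}$.

Since $z_t(B,1)<0$, we have $m_t\le5h$. Thus (3) and (4) give $\mu_B-\mu_J\le C\sigma$. Since $s_B\ge s_J$, (3) also gives $\mu_J-\mu_B\le C\sigma$. Hence, for a constant $C_0\ge1$,
$$|\mu_B-\mu_J|\le C_0\sigma,\qquad s_B\le\mu_I+C_0\sigma,\qquad\text{and under RS,}\quad\theta'_J\le\mu_I+C_0\sigma.\tag{6}$$

Call a round *undersampled* if $N_I\le C_0^2h^2/\varepsilon_I^2$. Arm $I$ can be sampled in at most $P=4C_0^2Hh^2$ such rounds in total. In each one, this happens with conditional probability at least $b$. By a binomial tail bound, there are at most $\lceil2P/b\rceil$ undersampled rounds, except with probability $e^{-P/4}\le n^{-2}$. Let $\mathcal E_n$ be the event that this bound and (3)–(5) hold.

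In every other round with a wrong leader, $C_0\sigma<\varepsilon_I$. The first inequality in (6) then excludes $I=1$. The other two give
$$\max_is_i\le\mu_1-\varepsilon_I\le\mu_1-\varepsilon_1,\qquad\text{and under RS,}\quad\max_i\theta'_i\le\mu_1-\varepsilon_1.\tag{7}$$
It remains to count these rounds. Write $k=N_1(t)$.

*TS leader or RS challenger.* Take $S$ from Fact 2 with $x=\mu_1-\varepsilon_1$. By Fact 3, $\mathbb ES\le CH\log H$ under fixed selection and $\mathbb ES\le CH^2$ under IDS.

*UCB leader.* Here (7) gives $\bar X_{1,k}+\sqrt{2\log t/k}\le\mu_1-\varepsilon_1$, so $t\le Y_k(\varepsilon_1)$. Take $S=\sup_kY_k(\varepsilon_1)$. Fact 3 gives $\mathbb ES\le CH\log H$.

*EB-TC$_\kappa$ with $\kappa\ge1$.* Here $\hat\mu_1\le\hat\mu_B\le\mu_1-\varepsilon_I$, so $W_t(B,1)\le\log Y_k(\varepsilon_I)$. Comparing the challenger's index with that of arm 1 gives
$$N_I\le N_J\le k\,e^{W_t(B,1)/\kappa}\le kY_k(\varepsilon_I).$$
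Let $S$ count all rounds with $N_I\le N_1Y_{N_1}(\varepsilon_I)$. Each samples $I$ with conditional probability at least $b$. A given arm $i$ is sampled in this way at most $\sup_kkY_k(\varepsilon_i)$ times. Therefore $b\,\mathbb ES\le C\sum_i\varepsilon_i^{-4}\le CH^2$. $\square$

### B.3 A deterministic allocation bound

For $j\ge2$, use Fact 1 to define
$$u_j(t)=\frac T2z_t(1,j)^2=\frac{1/w_1+1/w_j}{1/N_1(t)+1/N_j(t)},\qquad u(t)=\min_{j\ge2}u_j(t).$$
These functions are nondecreasing. They would all equal $t$ if $N(t)=tw$.

**Lemma 2.** Suppose that (5) holds up to time $n$, with $d\ge K$. Suppose also that $u_{J_t}(t)\le u(t)+g$ in every round $t<n$ with leader 1, where $g\ge0$. Then
$$n\le u(n)+C\big(g+D+\sqrt\Lambda\,d\big).$$

**Proof.** *Step 1: arm 1 has enough samples.* For all $K\le t\le n$,
$$N_1(t)\ge w_1u(t)-d.\tag{8}$$
Indeed, if $N_1<w_1u$, then $u_j\ge u$ forces $N_j\ge w_ju$ for every $j\ge2$. Thus $\|N_{-1}\|\ge u\|w_{-1}\|=w_1u$, and (5) gives (8).

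*Step 2: no challenger has too many.* Let $t_0$ be the first time with $N_1\ge d$, or $n$ if there is no such time by $n$. By (2) and (5), $t_0\le C\sqrt\Lambda\,d$.

Consider a round $t\in[t_0,n)$ with leader 1 and challenger $j$. Then $\|N_{-1}\|\le2N_1$, so $N_j/N_1\le C$. With $v=u(t)+g$, the inequality $u_j\le v$ reads
$$\frac1{w_jv}-\frac1{N_j}\le\frac1{N_1}-\frac1{w_1v}.$$
Multiplying by $N_jw_jv$ and using (8), we obtain
$$N_j-w_jv\le\frac{N_j}{N_1}\cdot\frac{w_j}{w_1}\,(w_1v-N_1)\le Cw_j\Big(g+\frac d{w_1}\Big).$$

Apply this to the last such round in which $j$ is sampled, if there is one. Let $D_j$ count the samples of $j$ taken under wrong leaders. In all cases,
$$N_j(n)\le w_ju(n)+x_j,\qquad x_j:=N_j(t_0)+D_j+1+Cw_j\Big(g+\frac d{w_1}\Big).$$
By (2), $\sum_{j\ge2}w_j/w_1\le C\sqrt\Lambda$. Hence $\sum_jx_j\le C(g+D+\sqrt\Lambda\,d)$.

*Step 3: arm 1 does not have too many.* By (5), the triangle inequality and (2),
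$$N_1(n)\le\|N_{-1}(n)\|+d\le w_1u(n)+C\sum_jx_j+d.$$
Adding the bounds for all arms proves the lemma. $\square$

### B.4 Bounding the stopping time

Work on $\mathcal E_n\cap\{\tau_\delta>n\}$. Let $\bar z(t)=\min_{j\ge2}z_t(1,j)$, which is nondecreasing. Since the algorithm has not stopped, (3) gives
$$\bar z(n)\le\sqrt{2\gamma(n,\delta)}+5h.$$
In rounds with leader 1, (3) and (4) give $z_t(1,J_t)\le\bar z(t)+Ch$. So Lemma 2 applies with $g=CT(h\bar z(n)+h^2)$.

Put $L_n=\log(n(1+\ell))$. Using $u(n)=T\bar z(n)^2/2$, the bound $T\le CH$, (1) and Lemma 1, we obtain
$$n\le T\ell+\psi(n)+C\Lambda S,\qquad\psi(n):=C\Lambda\Big[H\big(\sqrt{\ell L_n}+L_n\big)+\sqrt{nL_n}\Big].\tag{9}$$

Let $n_0=\lceil T\ell+C_1\Lambda R\rceil$ with $C_1\ge3$. Then $n_0\ge\max(K,3)$ and $L_{n_0}\le CL\log C_1$. Since $\sqrt{T\ell L}\le CR$ and $\Lambda L\le R$,
$$\psi(n_0)\le C\sqrt{C_1}\,(\log C_1)\,\Lambda R.$$
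Choose the constant $C_1$ large enough that this is at most $(n_0-T\ell)/2$. Both $\psi(n)/n$ and $n/(n-T\ell)$ decrease for $n\ge n_0$. Thus $\psi(n)\le(n-T\ell)/2$ for all such $n$, and (9) yields
$$\mathbb P(\tau_\delta>n)\le Cn^{-2}+\mathbb P(n-T\ell\le C\Lambda S).$$
Summing over $n\ge n_0$ gives $\mathbb E\tau_\delta\le n_0+C+C\Lambda\,\mathbb ES$. The bounds on $\mathbb ES$ in Lemma 1 now give all three parts. $\square$

## C Proof of Theorem 2

Let $\mathcal H$ be the set of $r$ arms with means above $\mu_0$. Fix $\kappa'>\kappa$ and put $M=\sqrt{2\kappa'\log n}$. Let $\nu_n$ be the instance obtained by moving every mean in $\mathcal H$ to $\mu_0-M$.

### C.1 The lowered arms are not revisited

Couple the runs on all the $\nu_n$ as follows. They share the selection randomness and the rewards outside $\mathcal H$. The first reward of $i\in\mathcal H$ is $\mu_0-M+\xi_i$, with the same standard normal $\xi_i$ for every $n$.

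Define the *reduced run* to ignore $\mathcal H$ after initialization. It does not depend on $n$. In each of its rounds, choose an arm $j_t\ne B_t$ with mean $\mu_0$. Almost surely, the reduced run has three properties.

1. Its empirical means are bounded, by the strong law.
2. $N_{B_t}(t)\to\infty$. Indeed, a leader with count at most $k$ is sampled with probability bounded below, and this can happen only finitely often.
3. $Z_t(B_t,j_t)_+=O(\sqrt{\log\log t})$. This follows from $\mu_{B_t}\le\mu_0$ and the law of the iterated logarithm for each reward sequence.

Let $\Psi_t(j)$ be the index that the challenger minimizes. For EB-TC$_\kappa$ it is $W_t(B_t,j)+\kappa\log N_j$, and for TTEI it is $-\log v_t(j)$. For $x\ge0$ we have $\phi(x+2)\le f(-x)\le\phi(x)$, and $f$ is increasing. So for both algorithms, property 3 gives
$$\Psi_t(j_t)\le(\kappa+o(1))\log t.\tag{10}$$
By property 1, there is a finite random $V$ such that, whenever $M>V$, an arm $i\in\mathcal H$ with its single sample has
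$$\Psi_t(i)\ge W_t(B_t,i)\ge\frac{(M-V)^2}{2(1+1/N_{B_t})}.\tag{11}$$

Choose $\eta>0$ with $\kappa'/(1+\eta)>\kappa+\eta$. There is a finite random $t_1$ such that, for $t_1\le t\le n$, the bound (10) is at most $(\kappa+\eta)\log n$ and $N_{B_t}\ge1/\eta$. For these $t$, the bound (11) is at least $(\kappa'/(1+\eta)-o(1))\log n$. For the finitely many $t<t_1$, $\Psi_t(j_t)$ is bounded while (11) tends to infinity with $n$. Thus, for all large $n$, no arm of $\mathcal H$ is preferred as challenger up to time $n$.

Nor is such an arm preferred as leader. For EB this is immediate. For TTEI, its score is at most $e^{-(M-V)^2/2}=n^{-\kappa'+o(1)}$, with $\kappa'>1/2$. The empirical best arm has score at least $\phi(0)/\sqrt n$.

By induction on the round, the run on $\nu_n$ coincides with the reduced run up to time $n$, almost surely for all large $n$. Let $\mathcal A_n$ be the event that each arm of $\mathcal H$ has exactly one sample at time $n$, lying within $\sqrt M$ of $\mu_0-M$. We have shown that $\mathbb P_{\nu_n}(\mathcal A_n)\to1$.

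### C.2 Changing the measure

Under $\nu_n$, two arms $j,j'$ share the largest mean. Raise the mean of $j$ slightly, apply $\delta$-correctness, and let the perturbation vanish. The law of the first $n$ observations is continuous in total variation, so
$$\mathbb P_{\nu_n}(\tau\le n,\ \text{the recommendation is not }j)\le\delta.$$
The same holds for $j'$. Hence $\mathbb P_{\nu_n}(\tau\le n)\le2\delta$.

On $\mathcal A_n$, the likelihood ratio of $\mu$ to $\nu_n$ at time $n$ involves only $r$ observations. It is at least
$$\exp\Big(-\frac r2\big(M+\sqrt M+\mu_1-\mu_0\big)^2\Big)=n^{-\kappa'r-o(1)}.$$
Therefore $\mathbb P_\mu(\tau>n)\ge(1-2\delta-o(1))\,n^{-\kappa'r-o(1)}$. Letting $\kappa'\downarrow\kappa$ completes the proof. $\square$

## D Proof of Theorem 3

Constants may now depend on the instance. Say that a property holds *eventually* if it holds for all $t$ beyond a random time with finite mean. Let $D_t$ count the rounds before $t$ with a wrong leader.

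### D.1 Wrong leaders are rare

For $0<y<\mu_1$, let $\hat F_{1,k}$ be the empirical law of the first $k$ rewards of arm 1, and put
$$U_k(y)=\exp\big(k\mathcal K^+(\hat F_{1,k},y)\big)\,\mathbf 1\{\bar X_{1,k}\le y\}.$$
By Fact 4(ii)–(iii), for $s\ge0$,
$$\mathbb P\big(\bar X_{1,k}\le y,\ \mathcal K^+(\hat F_{1,k},y)\ge s\big)\le e(2k+1)e^{-ks-2k(\mu_1-y)^2}.$$
Integrating over $0\le s\le\log(1/(1-y))$ gives $\mathbb EU_k(y)\le Ck^2e^{-2k(\mu_1-y)^2}$.

Set $x=\mu_1-\Delta/2$ and $x'=\mu_1-\Delta/4$. Define $p_k,q_k$ at level $x$ as in Fact 2, and apply Fact 5(ii) with $m=\lceil4/\Delta\rceil$. There are two cases.

- If $\bar X_{1,k}\le x'$, then $q_k\le Ck^{2m+1}U_k(x')$.
- Otherwise $p_k\ge ck^{-2m-1}$. Also $1-p_k\le Ce^{-ck}$, by Fact 5(i) and Pinsker's inequality, since appending 0 and 1 moves the mean by at most $1/k$.

Hence $\sum_k\mathbb Eq_k<\infty$.

Fix $\eta\in(0,1/2)$ and put
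$$Q_k=\frac{8K}{\eta\Delta^2p_k}+kU_k(x).$$
Since $1/p_k=1+q_k$, we have $\mathbb E\sup_kQ_k<\infty$. Call arm $j$ *settled* if $N_j>Q_{N_1}$ and $|\hat\mu_j-\mu_j|\le\Delta/8$.

The number of samples taken from $j$ while it is unsettled is at most
$$\sup_kQ_k+\#\{k:|\bar X_{j,k}-\mu_j|>\Delta/8\},$$
which has finite mean by Hoeffding's inequality. Each candidate is sampled with probability at least $\min(\beta,1-\beta)$. So the number of rounds with an unsettled candidate also has finite mean.

For a settled arm $j\ne1$, Fact 5(i) and Pinsker's inequality give
$$\Pi_t(\theta_j>x)\le e^{-N_j\Delta^2/8}\le\frac8{N_j\Delta^2}\le\frac{\eta\,p_{N_1}}K.\tag{12}$$
Now consider a round with a wrong leader and two settled candidates.

*TS leader.* Either $\max_i\theta_i\le x$, or a settled suboptimal arm draws above $x$. By Fact 2, the number of rounds of the first kind has finite mean. By (12), the second event has conditional probability at most $\eta$ in every round.

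*EB-TCI.* We have $\hat\mu_1\le\hat\mu_{B_t}\le x$, so $W_t(B_t,1)\le N_1\mathcal K^+(\hat F_1,x)$. Comparing indices gives $N_{J_t}\le N_1U_{N_1}(x)$. This contradicts the challenger being settled, so there is no such round.

*EB-RS.* Again $\hat\mu_1\le x$, so arm 1 is unsettled and $J_t\ne1$. Either $\max_i\theta'_i\le x$, which Fact 2 handles, or a settled suboptimal arm draws above $x$. Given a settled wrong leader, the conditioning event has probability at least
$$p_{N_1}\,\Pi_t(\theta_{B_t}\le x)\ge p_{N_1}/2.$$
By (12), the second event then has conditional probability at most $2\eta$.

In every case, Azuma's inequality shows that $D_t\le4\eta t$ eventually. Since $\eta$ is arbitrary, a second application to the selection coins gives, for every $\eta>0$,
$$D_t\le\eta t\quad\text{and}\quad|N_1(t)/t-\beta|\le\eta\qquad\text{eventually}.\tag{13}$$

### D.2 The challenger nearly minimizes the true cost

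Fix a compact interval in $(0,1)$ whose interior contains all the means. By Fact 4, the functions $\mathcal K^\pm(F,y)$ are bounded and jointly continuous for $y$ in this interval. By the Dvoretzky–Kiefer–Wolfowitz inequality, the last sample size at which an empirical law lies outside a given neighborhood of its true law has finite mean.

Consequently, for every $\eta>0$, both
$$N_i\mathcal K^\pm(\hat F_i,y)\quad\text{and}\quad(N_i+2)\mathcal K^\pm(\tilde F_i,y)$$
are eventually within $\eta t$ of $N_i\mathcal K^\pm(F_i,y)$, uniformly in $i$ and $y$. No lower bound on $N_i$ is needed, because boundedness handles arms with few samples.

We deduce that, for every $\eta>0$ and $j\ge2$, eventually
$$\Big|\frac{W_t(1,j)}t-\Gamma_j\Big(\frac{N_j}t\Big)\Big|\le\eta,\qquad\Big|\frac{\log\Pi_t(\theta_j>\theta_1)}t+\Gamma_j\Big(\frac{N_j}t\Big)\Big|\le\eta.\tag{14}$$
The first inequality follows from (13) and the approximation above. Monotonicity of $\mathcal K^\pm$ handles points outside $[\mu_j,\mu_1]$.

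For the second, fix a fine grid $\mu_j=y_0<\dots<y_a=\mu_1$. If $\theta_j>\theta_1$, then one of the following holds:

- $\theta_1\le\mu_j$;
- $\theta_j\ge\mu_1$;
- $\theta_1\le y_{s+1}$ and $\theta_j\ge y_s$ for some $s$.

Fact 5(i), independence and a union bound give the required upper bound on the probability. For the lower bound, use
$$\Pi_t(\theta_j>\theta_1)\ge\max_s\ \Pi_t(\theta_j>y_s)\,\Pi_t(\theta_1<y_s)$$
and apply Fact 5(ii) with a large fixed $m$.

It follows that, for every $\eta>0$, eventually each round with leader 1 satisfies
$$\Gamma_{J_t}(N_{J_t}/t)\le\min_{j\ge2}\Gamma_j(N_j/t)+3\eta.\tag{15}$$
For TC and TCI this is immediate from (14), since $\log N_j\le\log t$. For RS, arm $j$ is chosen with probability at most
$$\Pi_t(\theta_j>\theta_1)\big/\max_{i\ge2}\Pi_t(\theta_i>\theta_1).$$
When (14) holds, (15) therefore fails with conditional probability at most $Ke^{-\eta t}$. So the last failure time has finite mean.

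### D.3 Convergence of the allocation

Each $\Gamma_j$ is continuous and vanishes at zero. It is also strictly increasing. To see this, note that $F_j$ has positive variance, so a linear tilt of $F_j$ gives $\mathcal K^+(F_j,\mu_j+s)=O(s^2)$. Convexity gives
$$\mathcal K^-(F_1,\mu_j+s)\le(1-s/\Delta_j)\,\mathcal K^-(F_1,\mu_j).$$
Thus every minimizer in the definition of $\Gamma_j$ exceeds $\mu_j$. At such a point $\mathcal K^+(F_j,\cdot)$ is positive, which proves strict monotonicity. The optimal weights therefore satisfy $\Gamma_j(w_j)=1/T_\beta$ for all $j\ge2$.

By (13), eventually some $j\ge2$ has $N_j/t\le w_j+\eta$. By (15), beyond a time $t_\eta$ with finite mean, every challenger of arm 1 then has $N_{J_t}/t\le w_{J_t}+\eta'$. Here $\eta'\to0$ as $\eta\to0$. Hence
$$N_j(t)\le(w_j+\eta')t+t_\eta+D_t+1\qquad(j\ge2).$$

The shares sum to one. Together with (13), this shows that each $N_j(t)/t$ is eventually within any prescribed distance of $w_j$. By (14), for every $\eta\in(0,1)$,
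$$\min_{j\ge2}W_t(1,j)\ge(1-\eta)\,t/T_\beta\qquad\text{eventually}.$$
The random time involved does not depend on $\delta$. By (1),
$$\mathbb E\tau_\delta\le(1+o(1))\,\frac{T_\beta\,\ell}{1-\eta}+O(1)\qquad(\delta\to0).$$
Letting $\eta\to0$ completes the proof. $\square$

## E Proofs of Facts 2, 3 and 5

### E.1 Fact 2

In a round with $N_1=k$, independence of the draws gives
$$\Pi_t\big(\max_i\theta_i\le x\big)=q_k\,p_k\,\Pi_t\big(\max_{j\ge2}\theta_j\le x\big)\le q_k\,\Pi_t(\arg\max\theta=1).$$
For RS with $B_t\ne1$, divide both sides by the probability of the conditioning event, which contains $\{\arg\max\theta=1\}$.

In either case, the conditional probability that the round is counted is at most $q_k/b_k$ times the conditional probability that arm 1 is sampled. Sum over rounds, noting that arm 1 is sampled at most once at each count $k$. $\square$

### E.2 Fact 3

Put $a=\varepsilon\sqrt k$ and $G=\sqrt k(\bar X_{1,k}-\mu_1)\sim\mathcal N(0,1)$. Then
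$$\mathbb EY_k(\varepsilon)=\int_0^\infty e^{y^2/2}\phi(y+a)\,dy\le a^{-1}e^{-a^2/2}.$$
Also $p_k=\Phi(G+a)$. When $G+a=-y\le0$, use $\Phi(-y)\ge\phi(y)/(1+y)$. Otherwise use $q_k\le2\Phi(-G-a)$. This gives
$$\mathbb Eq_k\le\int_0^\infty(1+y)e^{-ay-a^2/2}\,dy+2\Phi(-a/\sqrt2)\le(1+a^{-1}+a^{-2})\,e^{-a^2/4}.$$
Both expectations are thus at most $C\big(1+(\varepsilon^2k)^{-1}\big)e^{-\varepsilon^2k/4}$. Summing over $k$, with and without the factor $k$, proves the claim. $\square$

### E.3 Fact 5

(i) Write the weights as normalized independent standard exponentials $E_s$, and let $X_s$ run over the appended list. For $0\le\lambda<1/(1-x)$, Markov's inequality gives
$$\mathbb P(\theta\ge x)=\mathbb P\Big(\sum_sE_s(X_s-x)\ge0\Big)\le\prod_s\big(1-\lambda(X_s-x)\big)^{-1}.$$
Optimize over $\lambda$ using Fact 4(i).

(ii) Round the observations down to multiples of $1/m$, which can only lower $\theta$. Let $F'$ be their empirical law, with counts $n_s$. Let $\mathcal S$ be its support together with 0 and 1.

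Take any law $G$ with mean at least $x+1/m$. Round it down in the same way, and move its mass outside $\mathcal S$ to 1. The resulting law $P^*$ has mean at least $x$. By data processing, $\mathrm{KL}(F',P^*)\le\mathrm{KL}(\hat F,G)$.

The aggregated weights on $\mathcal S$ have a Dirichlet law. Its density at $P$ is at least
$$\frac{k!}{\prod_sn_s!}\prod_sP_s^{n_s}\ge(k+1)^{-m-1}e^{-k\,\mathrm{KL}(F',P)},$$
where the inequality is the standard lower bound on the probability of a type.

Consider $P=(kP^*+Q)/(k+1)$, where $Q$ is a law on $\mathcal S$ with $Q(\{1\})>x$. Every such $P$ has mean above $x$ and satisfies $\mathrm{KL}(F',P)\le\mathrm{KL}(F',P^*)+1/k$. These $P$ fill a volume of at least $\big((1-x)/(k+1)\big)^m/m!$. Integrate the density over this set and take the infimum of $\mathrm{KL}(\hat F,G)$ over $G$. $\square$
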